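\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newcommand{\w}[1]{\mathsf{#1}}
\newcommand{\Tu}{\overline{T}}
\newcommand{\Tl}{\underline{T}}

\begin{document}

\title{The Zero-Error Feedback Capacity per Unit Energy\\ of Finite-State Channels with Known Initial State\\ Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For additive noise generated by a finite-state machine with unknown initial state, the zero-error feedback capacity is known to be zero or $\log q-h(Z)$, where $q$ is the alphabet size and $h(Z)$ is the topological entropy of the noise. In this paper the machine is also allowed to read the channel input, and it starts in a state known to both terminals. For the resulting unifilar channels, it is shown to be undecidable whether messages of every length can be sent with feedback and zero error. For additive noise the same question is decided in polynomial time. The possible values of the zero-error feedback capacity per unit energy, with binary on--off input and unrestricted blocklength, are then determined. They are exactly the lower limits of computable sequences of nonnegative rationals. In particular, a single channel can have a noncomputable capacity per unit energy, and positivity of this capacity cannot be decided even with an oracle for the halting problem. No uncomputability is claimed for the capacity per channel use.
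\end{abstract}

\section{Introduction}

Feedback makes zero-error communication over a memoryless channel tractable. Shannon \cite{shannon} showed that long messages can be sent precisely when two messages can, and that the best rate is then given by a linear program. Zhao and Permuter \cite{zhao} extended this theory to finite-state channels whose state is seen by both terminals. Saberi, Farokhi and Nair \cite{saberi} removed all state information in the case of additive noise generated by a finite-state machine. They found that the zero-error feedback capacity is zero or $\log q-h(Z)$, and they asked for extensions to more general channels whose state is hidden from the decoder.

In this paper, we show that such extensions meet an obstruction. We let the machine read the input, which gives the class of unifilar channels. As is common in work on their ordinary feedback capacity \cite{trapdoor}, we assume that the initial state is known. The encoder can then follow the state, but the decoder cannot. We consider two basic questions. Can messages of every length be sent without error? If so, how many bits can be sent per unit of energy when the blocklength is free, as in \cite{verdu,ppv}?

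For additive noise, the first question is answered by a short computation on the coupled graph of \cite{saberi} (Theorem~\ref{thm:add}). For binary-input unifilar channels it is undecidable (Theorem~\ref{thm:und}). For the second question, we identify all the numbers that occur as answers (Theorem~\ref{thm:val}). They include numbers that no computable sequence converges to.

Earlier uncomputability results for finite-state channels concern vanishing error probability. Elkouss and P\'erez-Garc\'ia \cite{elkouss} used probabilistic automata to show that the capacity without feedback cannot be approximated. The ordinary feedback capacity is treated in \cite{grigorescu,majumdar}. Here the transition probabilities play no role, and only the finite transition graph matters. Descriptions of all possible values are known for the entropies of multidimensional shifts of finite type \cite{hochman} and the capacities of Gaussian relay networks \cite{wydaeghe}. In both cases the values can be approached computably from one side, which is not true here.

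The proofs regard the messages that the decoder has not yet excluded as tokens in a game, a view that goes back to Berlekamp \cite{berlekamp}. Related games on automata are studied in \cite{population}. We use the tokens as the memory of a counter machine. The ideas of charging a false zero test by a permanent loss, and of restarting the computation until the losses run out, come from the theory of reset nets and lossy counter machines \cite{dufourd,mayr}. The new steps are a channel that forces every zero-error code to operate such a machine, and a lossy program whose running time has a prescribed slope.

Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:sim} turns programs into channels, and Section~\ref{sec:proofs} constructs the programs. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} concludes.

Logarithms are binary. Sets are written in calligraphic letters, and $y_{1:n}$ stands for $(y_1,\dots,y_n)$.

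\section{Channel Model and Main Results}\label{sec:model}

\begin{defi}[Unifilar channel]\label{def:ch}
A \emph{unifilar channel} has finite input, output and state sets $\mathcal X,\mathcal Y,\mathcal S$ and an initial state $s_0$ known to both terminals. For each state $s$ and input $x$ there is a nonempty set of \emph{possible} outputs $y$, and the next state is a function of $(s,x,y)$. The channel is \emph{strongly connected} if every state can be reached from every other.
\end{defi}

Any positive probabilities may be assigned to the possible outputs. A finite-state additive noise channel \cite{saberi} is the following special case. The alphabets are $\mathbb Z_q$, and $\mathcal S$ is the vertex set of a strongly connected graph whose edges out of each vertex have distinct labels in $\mathbb Z_q$. Output $y$ is possible if an edge out of $s$ has label $y-x$, and the state moves along that edge.

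\begin{defi}[Codes and energy]\label{def:code}
A feedback code of length $n$ assigns to each message $m\in\{1,\dots,M\}$ the inputs $x_i=f_{m,i}(y_{1:i-1})$. Message $m$ is \emph{alive} after $y_{1:i}$ if this sequence is possible when $m$ is sent. The code is \emph{zero-error} if at most one message is alive after each $y_{1:n}$.

For $\mathcal X=\{0,1\}$, the \emph{energy} of the code is the largest number of ones sent, over all messages and all their possible output sequences. Let $E(M)$ be the least energy of a zero-error code with $M$ messages and any finite length, with $E(M)=\infty$ if there is none. The \emph{zero-error feedback capacity per unit energy} is
\begin{equation}\label{eq:cap}
C_{0e}=\liminf_{M\to\infty}\frac{\log M}{E(M)} .
\end{equation}
\end{defi}

Each message that is alive has a well-defined \emph{state}, namely the channel state if that message was sent. The outputs determine the live messages and their states, so both terminals know them.

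We begin with additive noise. The \emph{coupled graph} of \cite{saberi} has vertex set $\mathcal S^2$. For any edges $s\to t$ and $s'\to t'$ with labels $z$ and $z'$, it has an edge $(s,s')\to(t,t')$ with label $z-z'$. Put $\mathcal D_0=\mathcal S^2$. Let $\mathcal D_{i+1}$ consist of the pairs in $\mathcal D_i$ that have, for every $d\in\mathbb Z_q$, an edge with label $d$ into $\mathcal D_i$. After at most $|\mathcal S|^2$ steps these sets reach a limit $\mathcal D$.

\begin{thm}\label{thm:add}
Consider a finite-state additive noise channel with known initial state. If $(s,s)\in\mathcal D$ for some state $s$, then no zero-error feedback code has more than $q^{|\mathcal S|-1}$ messages. Otherwise, for every $k$, one can send $k$ bits with zero error in $k|\mathcal S|^2$ channel uses.
\end{thm}

\begin{proof}
Let two live messages in states $(s,s')$ send $x$ and $x'$. The outputs that keep both alive correspond to the edges out of $(s,s')$ with label $x'-x$. Hence a pair in $\mathcal D$ can be kept alive forever. By induction on $i$, the encoder can separate a pair outside $\mathcal D_i$ in $i$ uses.

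Suppose that $(s,s)\in\mathcal D$, and take a path of at most $|\mathcal S|-1$ edges from $s_0$ to $s$. At each use, retain the messages that send the most common input among those retained so far. Take as output this input plus the next label on the path. If $M>q^{|\mathcal S|-1}$, two live messages arrive in state $s$, and the code fails.

If there is no such $s$, one bit can be sent from any known state in $|\mathcal S|^2$ uses. The bit and the outputs determine the new state, so this can be repeated.
\end{proof}

Once the machine can read the input, there is no such test.

\begin{thm}\label{thm:und}
No algorithm decides, for a strongly connected binary-input unifilar channel with known initial state, whether zero-error feedback codes with $M$ messages exist for all $M$. The problem is $\Pi^0_1$-complete.
\end{thm}

Our main result describes the capacities per unit energy.

\begin{thm}\label{thm:val}
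A number $c\in[0,\infty]$ equals $C_{0e}$ for some strongly connected binary-input unifilar channel with known initial state if and only if
\[
c=\liminf_{j\to\infty} r_j
\]
for a computable sequence $(r_j)$ of nonnegative rationals.

Moreover, given an algorithm for $(r_j)$ and an integer $K\ge1$ with $r_j\le K$ for all $j$, such a channel can be computed. It has $E(M)<\infty$ for all $M$, and if $(r_j)$ converges then the lower limit in \eqref{eq:cap} is a limit.
\end{thm}

\noindent\textbf{Remarks:}
\begin{itemize}
\item Among the channels that can carry only finitely many messages, the largest number of messages has no computable bound in terms of the channel. Such a bound, with Lemma~\ref{lem:comp} below, would contradict Theorem~\ref{thm:und}. For additive noise the bound is $q^{|\mathcal S|-1}$.

\item It matters that the initial state is known. If one code must work for every initial state, as in \cite{saberi}, then codes can be concatenated, and a code for two messages gives codes of all sizes. Example~\ref{ex:worst} treats an initial state that is arbitrary but revealed, as in \cite{zhao}.

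\item It also matters that the blocklength in Definition~\ref{def:code} is free. As in pulse-position modulation, the codes below have length at least proportional to $M$, and the channels we construct have zero-error feedback capacity zero per channel use.
\end{itemize}

\section{From Programs to Channels}\label{sec:sim}

\begin{defi}[Token program]\label{def:prog}
A \emph{token program} has a finite set $\mathcal T$ of \emph{types}, one of which is called $\w{fuel}$. It also has a finite directed graph with a start node, in which every node has a successor. Each node $v$ carries a partial map $h_v$ from $\mathcal T$ to $\mathcal T$. Applying $h_v$ to a token changes its type, or deletes it if $h_v$ is undefined on its type. A run begins at the start node with some fuel tokens. There are two kinds of node.
\begin{itemize}
\item A step at a \emph{plain} node applies $h_v$ to every token and moves to a successor.
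\item A \emph{request} node has a set $\mathcal P_v\subseteq\mathcal T$. If no token has its type in $\mathcal P_v$, the run stops. Otherwise one such token, the \emph{volunteer}, is selected. The step either applies $h_v$ to the volunteer alone and moves to a successor, or deletes the volunteer and stays at $v$. The latter step is called a \emph{slip}.
\end{itemize}
Let $\Tu(\ell)$ be the supremum of the lengths of all runs that begin with at most $\ell$ tokens. Let $\Tl(\ell)$ be the supremum of the lengths of the paths from the start node that can be followed from exactly $\ell$ tokens, without slips, whichever volunteers are selected.
\end{defi}

Clearly $\Tl\le\Tu$. The next lemma converts running time into energy.

\begin{lem}\label{lem:sim}
From a token program and an integer $B\ge1$, one can compute a strongly connected binary-input unifilar channel such that
\begin{equation}\label{eq:sim}
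\ell-2+\Tl(\ell-2)\ \le\ E(M)\ \le\ \ell+6+\Tu(\ell+1)
\end{equation}
whenever $\ell:=\lfloor(\log M)/B\rfloor\ge3$.
\end{lem}

\subsection{The channel}

There are three special states.
\begin{itemize}
\item In state $\w{wild}$, every output is possible for either input. A reserved output $\circ$ leads to $s_0$, and all other outputs leave the state unchanged. No other state can produce $\circ$.
\item In states $\w{left}$ and $\w{right}$, the output is a pair of bits. In $\w{left}$, the first bit equals the input and the second is arbitrary. In $\w{right}$, the second bit equals the input and the first is arbitrary. In both, input $0$ leaves the state unchanged and input $1$ leads to $\w{wild}$.
\end{itemize}

In all other states, time is divided into \emph{frames}. Such a state records a \emph{stage}, a type in $\mathcal T\cup\{\w{data}\}$, and the inputs so far in the current frame. The stages are the nodes of the program and two more, $\w{split}$ and $\w{recruit}$. The state $s_0$ is the beginning of a $\w{split}$ frame with type $\w{data}$.

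At the nodes of the program, $\w{data}$ is fixed by $h_v$ and does not belong to $\mathcal P_v$. The stage $\w{recruit}$ is treated as a request with set $\{\w{data}\}$ and map $\w{data}\mapsto\w{fuel}$. Its successors are $\w{split}$ and the start node.

The legal input frames are as follows.
\begin{itemize}
\item At $\w{split}$: the words of length $2^B$ with exactly one $1$.
\item At a plain node: the word $1$.
\item At a request node of the program: $01$, called \emph{pass}, and $10$, called \emph{raise}.
\item At $\w{recruit}$: $0$, called \emph{pass}, and $1$, called \emph{raise}.
\end{itemize}
Thus every legal frame has energy one, except a pass at $\w{recruit}$.

The output is a blank symbol until the last use of the frame. If the completed frame is illegal, every output except $\circ$ is possible and leads to $\w{wild}$. If it is legal, Table~\ref{tab} applies.

\begin{table}[ht]
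\centering
\begin{tabular}{llll}
\hline
Stage & Output & Possible when & Next state\\
\hline
$\w{split}$ & $j\in\{1,\dots,2^B\}$ & $t\ne\w{data}$, or the $1$ is in place $j$ & $(\w{recruit},t)$\\
\hline
plain $v$ & a successor $v'$ & $h_v(t)$ is defined & $(v',h_v(t))$\\
 & $\w{quit}$ & always & $\w{left}$\\
\hline
request $v$ & a successor $v'$ & pass & $(v',t)$\\
 & a successor $v'$ & raise, $t\in\mathcal P_v$, $h_v(t)$ defined & $(v',h_v(t))$\\
 & $\w{slip}$ & pass & $(v,t)$\\
 & $\w{trap}$ & raise, $t\in\mathcal P_v$ & $\w{wild}$\\
 & $\w{empty}$ & raise, $t\notin\mathcal P_v$ & $\w{left}$\\
 & $\w{empty}$ & $t\in\mathcal P_v$ & $\w{right}$\\
\hline
\end{tabular}
\caption{The last output of a legal frame for type $t$. A pair in the last column is the stage and type of the next frame.}
\label{tab}
\end{table}

The channel is unifilar, and every state and input has a possible output other than $\circ$. Every state can reach $\w{wild}$, through an illegal frame, through $\w{trap}$, or through $\w{left}$ or $\w{right}$. Since $\w{wild}$ can reach $s_0$, the channel is strongly connected once the states unreachable from $s_0$ are discarded.

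\subsection{Converse}

Fix a zero-error code of length $n$ with $M$ messages, and extend its encoders by zeros after time $n$. Two messages can be alive only before time $n$.

First, a live message cannot be in state $\w{wild}$ while another message is alive. Otherwise we could keep both alive forever by choosing outputs other than $\circ$ that are possible for the second. Next, two live messages cannot be in states $\w{left}$ and $\w{right}$. If they send $x$ and $x'$, the output $(x,x')$ keeps both alive, and this continues forever or until one of them enters $\w{wild}$.

Now suppose that at least two messages are alive at the beginning of a frame, all in the same stage. The following statements hold.
\begin{enumerate}
\item[(a)] All of them send legal frames. If one does not, choose a final output that is possible for a second message. The first then enters $\w{wild}$.
\item[(b)] At a request $v$, at most one message with type in $\mathcal P_v$ raises. Otherwise $\w{trap}$ puts two messages in $\w{wild}$.
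\item[(c)] If some live message has its type in $\mathcal P_v$, then no message with type outside $\mathcal P_v$ raises. Otherwise $\w{empty}$ puts one message in $\w{left}$ and another in $\w{right}$.
\end{enumerate}
In the situation of (c), suppose that nobody raises. Then the output $\w{slip}$ keeps all messages alive with the same stage and types. This cannot continue up to time $n$. So after finitely many such frames exactly one message raises, and its type is in $\mathcal P_v$. We can then output any successor of $v$, which performs a step of Definition~\ref{def:prog} with this message as the volunteer.

We now choose the outputs. Go through $\ell-2$ cycles of $\w{split}$ and $\w{recruit}$. At each split, output the place chosen by the most data messages. At each recruitment, obtain one volunteer as above. The number $N_i$ of live data messages after $i$ cycles satisfies $N_0=M$ and $N_{i+1}\ge2^{-B}N_i-1$. Hence
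\[
N_i\ \ge\ 2^{-Bi}M-2\ \ge\ 2^{2B}-2\ \ge\ 2\qquad(i\le\ell-2),
\]
so (a)--(c) apply throughout. No fuel message is lost.

End the last cycle by moving to the start node, with $\ell-2$ fuel messages. Follow any path of the kind that defines $\Tl(\ell-2)$, say with $t$ steps. All the remaining data messages stay alive. By (a), each of them has sent at least $\ell-2+t$ ones before time $n$. This proves the lower bound in \eqref{eq:sim}. If $\Tl(\ell-2)=\infty$, it shows that there is no code.

\subsection{Achievability}

Assume that $\Tu(\ell+1)<\infty$. As soon as only one message is alive, it sends zeros. Until then, the encoder uses these rules.
\begin{itemize}
\item At a split, the data messages are spread as evenly as possible over the $2^B$ places. The other messages use the first place.
\item At a plain node, every message sends $1$.
\item At a request $v$, the least live message with type in $\mathcal P_v$ raises and all others pass. If there is no such message, all raise.
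\end{itemize}

By Table~\ref{tab}, the live messages stay in a common stage until $\w{trap}$, $\w{quit}$ or $\w{empty}$ occurs. After $\w{trap}$, one message is alive. After $\w{quit}$, all live messages are in $\w{left}$. After $\w{empty}$, they are all in $\w{right}$ if there was a volunteer, and all in $\w{left}$ if there was none.

In the last three cases, both terminals know which output bit is noiseless. Number the live messages, and let the $i$th send a single $1$ in the $i$th following use. After $M$ uses, at most one message is alive.

It remains to bound the length and the energy. A completed cycle of $\w{split}$ and $\w{recruit}$ reduces the number of data messages from $N$ to at most $\lceil 2^{-B}N\rceil-1<2^{-B}N$. Since $M<2^{B(\ell+1)}$, there are at most $\ell+1$ completed cycles and at most $\ell+2$ splits. Each slip at $\w{recruit}$ removes a message, so there are at most $M$ such slips.

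If the start node is entered, the messages of types other than $\w{data}$ perform a run of the program from at most $\ell+1$ tokens. This takes at most $\Tu(\ell+1)+1$ frames, including a last frame that ends the run. The total length is therefore bounded, and padding with zeros gives a zero-error code of fixed length.

A message raises at $\w{recruit}$ at most twice: once as the volunteer, and once when no data message remains. It sends at most one $1$ in $\w{left}$ or $\w{right}$. Its energy is thus at most
\[
(\ell+2)+2+\bigl(\Tu(\ell+1)+1\bigr)+1 .
\]
This completes the proof of Lemma~\ref{lem:sim}. \qed

\section{Proofs of the Main Theorems}\label{sec:proofs}

We first note that each fixed number of messages gives a finite problem.

\begin{lem}\label{lem:comp}
Given a binary-input unifilar channel and $M$, one can compute $E(M)\in\mathbb N\cup\{\infty\}$.
\end{lem}

\begin{proof}
Consider the finite game whose positions list the live messages and their states. The encoder assigns an input to each live message, and the opponent chooses an output. The encoder wins on reaching a position with at most one live message. A zero-error code is a winning strategy. Conversely, if the encoder can win a finite reachability game, it can win in a bounded number of moves, and padding with zeros gives a code. So backward induction decides whether $E(M)<\infty$.

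To decide whether $E(M)\le e$, also record the energy spent by each message, and forbid moves that take it above $e$. When $E(M)$ is finite, try $e=0,1,2,\dots$ in turn.
\end{proof}

\subsection{Registers, loops and counters}

Fix a finite set of register names. In our programs, a token is either fuel or a \emph{pool token}, whose type is a set of register names. We identify a register $R$ with the set of pool tokens whose type contains $R$. Registers are thus subsets of the pool, and they may overlap.

We use four kinds of request:
\begin{center}
\begin{tabular}{ll}
$\w{enlist}$ & one fuel token becomes a pool token in no register;\\
$\w{burn}$ & one fuel token is deleted;\\
$\w{push}_R$ & one pool token outside $R$ joins $R$;\\
$\w{pop}_R$ & one token leaves $R$ and remains in the pool.
\end{tabular}
\end{center}
There are two kinds of plain instruction. The assignment $R\gets R'$ makes $R$ equal to $R'$, which may be a register, the whole pool or the empty set. The instruction $\w{zero}_R$ deletes every token in $R$ from the run.

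We write programs as regular expressions, so that $\pi^*$ repeats $\pi$ any number of times. Every program begins with a plain node that does nothing. It ends with a request for which $\mathcal P_v=\emptyset$.

The loop $\w{for}\,R\,[\pi]$ stands for
\[
L\gets R;\quad(\w{pop}_L;\ \pi)^*;\quad\w{zero}_L ,
\]
where $L$ is a register used only by this loop. We write $\w{for}^d[\pi]$ for $d$ nested loops over the whole pool. The instruction $\w{enlist}$ will occur only at the beginning of a program, so afterwards the pool can only shrink. Call a stretch of a run \emph{lossless} if it deletes no pool token. The following facts hold whichever volunteers are selected.
\begin{enumerate}
\item[(L1)] Once the pool has at most $p$ tokens, each execution of a loop begins at most $p$ further iterations.
\item[(L2)] A complete lossless execution of $\w{for}\,R\,[\pi]$ has exactly $|R|$ iterations, with $|R|$ measured on entry.
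\item[(L3)] If $\w{for}^d[\pi]$ finishes with $k$ pool tokens, its innermost loop has made at least $k^d$ iterations in total.
\end{enumerate}
For (L3), note that every token surviving a loop over the pool was popped in some iteration, and use induction on $d$.

A deterministic counter machine \cite{minsky}, started with zero counters, is simulated by giving each counter a register. Its control state is kept in the node of the program. An increment becomes $\w{push}_R$. The instruction ``if zero, branch; otherwise decrement'' becomes a choice between $\w{zero}_R$ and $\w{pop}_R$, each followed by the corresponding branch.

A lossless simulation is faithful, since $\w{zero}_R$ deletes a token unless $R$ is empty, and $\w{pop}_R$ is impossible if it is. Conversely, a pool of $k$ tokens suffices to simulate the first $k$ steps losslessly. The sizes of the registers during a lossless run do not depend on the volunteers.

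\subsection{Proof of Theorem~\ref{thm:und}}

The problem is in $\Pi^0_1$ by Lemma~\ref{lem:comp}. For hardness, let $U$ be a counter machine, and consider the program
\[
\w{enlist}^*;\quad\w{Trial}^* .
\]
Here $\w{Trial}$ empties the counter registers and sets a further register $L$ equal to the pool. It then simulates $U$ from its initial state, executing $\w{pop}_L$ before each simulated step. The trial is complete when the simulation reaches the halting state.

Suppose that $U$ halts after $t$ steps. With $t$ pool tokens, trials can be repeated losslessly forever. So $\Tl(\ell)=\infty$ for $\ell\ge t$, and Lemma~\ref{lem:sim} gives $E(M)=\infty$ for large $M$.

Suppose that $U$ does not halt. Then no complete trial is lossless, so a run from at most $\ell$ tokens begins at most $\ell+1$ trials. The register $L$ limits each trial to $O(\ell+1)$ steps other than slips. There are at most $\ell$ slips and at most $\ell$ enlistments. Thus $\Tu(\ell)<\infty$ for all $\ell$. Lemma~\ref{lem:sim} gives codes for all large $M$, and hence for all $M$.

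This reduces non-halting of counter machines, which is $\Pi^0_1$-complete, to our problem. \qed

\subsection{Proof of Theorem~\ref{thm:val}}

By Lemma~\ref{lem:comp}, the rationals $\lfloor\log M\rfloor/E(M)$, $M\ge2$, form a computable sequence. Its lower limit is $C_{0e}$, which proves necessity.

The noiseless binary channel has $E(M)=1$ for $M\ge2$, so it realizes $c=\infty$. For finite $c$, choose an integer $K>c$ and replace $r_j$ by $\min\{r_j,K\}$. It therefore remains to prove the second paragraph of the theorem. We use the following lemma.

\begin{lem}\label{lem:slope}
From an algorithm for a sequence of rationals $\gamma_j\ge2$, one can compute a token program with $\Tu(\ell)<\infty$ for all $\ell$ and
\[
\limsup_{\ell\to\infty}\frac{\Tl(\ell)}{\ell}
=\limsup_{\ell\to\infty}\frac{\Tu(\ell)}{\ell}
=\limsup_{j\to\infty}\gamma_j,
\qquad
\liminf_{\ell\to\infty}\frac{\Tl(\ell)}{\ell}\ge\liminf_{j\to\infty}\gamma_j .
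\]
\end{lem}

\begin{proof}
Write $\gamma_j=2+b_j/a_j$ with computable integers $a_j\ge j$ and $b_j\ge0$. Construct a counter machine $U$ that never halts and has a special instruction, \emph{report}, which it executes infinitely often. At the $j$th report, its first two counters hold $a_j$ and $b_j$. We simulate a report by copying these two counters into registers $R_a$ and $R_b$.

Let $j(p)$ be the number of reports in the first $p$ steps of $U$. This function is nondecreasing and takes every positive integer value. Also $a_{j(p)}\le p$ whenever $j(p)\ge1$.

The program is
\[
\w{enlist}^*;\quad\w{Toll};\quad\w{for}^4[\w{Round}] .
\]
The block $\w{Toll}$ is $\w{for}^5[\,]$, with an empty body and with $\w{burn}$ inserted after each instruction. The block $\w{Round}$ empties the counter registers, $R_a$ and $R_b$, and returns $U$ to its initial state. It then executes
\[
\w{for}^1[\text{one step of }U];\quad\w{for}^2[\w{Sweep}],
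\]
where
\[
\w{Sweep}\ =\ \w{for}\,R_a\,[\w{burn}];\ \ \w{for}\,R_b\,[\,] .
\]

The design has three purposes. A lossless round recomputes some $\gamma_j$ and then spends about $\gamma_j$ steps per fuel token. The toll keeps the pool so small that the rounds with losses are negligible. The outer loops ensure that a bounded pool, which sees only early terms of the sequence, cannot run for long.

All run lengths from $\ell$ tokens are bounded, by (L1) and because each slip deletes a token. In what follows, implied constants depend only on the program.

Consider a lossless round with a pool of $p$ tokens, where $j=j(p)\ge1$. By (L2), it simulates exactly $p$ steps of $U$, so it obtains $|R_a|=a_j$ and $|R_b|=b_j$. It then makes $p^2$ sweeps. Apart from slips, each sweep has $2a_j+b_j+4$ steps. Hence the round burns $p^2a_j$ tokens, and its number of steps other than slips is
\begin{equation}\label{eq:round}
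p^2\bigl(\gamma_ja_j+O(1)\bigr).
\end{equation}

\emph{Lower bound.} Given a large $\ell$, put $k=\lceil\ell^{1/6}\rceil$ and $j=j(k)$. Enlist $k$ tokens, and follow the lossless path without slips. Enlistment and the toll use $O(k^5)$ fuel tokens. The rounds together would burn $k^6a_j\ge\ell$ tokens, so the path can be followed until the fuel runs out, whichever volunteers are selected. It completes at least $(\ell-O(k^5))/a_j-1$ sweeps. Since $a_j\le k$,
\[
\Tl(\ell)\ \ge\ \gamma_{j(k)}\bigl(\ell-O(\ell^{5/6})\bigr).
\]
As $\ell$ grows, $j(k)$ tends to infinity and takes every large value. This gives the required lower bounds on both the upper and the lower limit of $\Tl(\ell)/\ell$.

\emph{Upper bound.} We may assume that $\limsup\gamma_j$ is finite. Fix $\gamma>\limsup\gamma_j$, so that $\gamma>2$. Take any run from at most $\ell$ tokens. Suppose that $e$ fuel tokens are enlisted, $f$ are burnt, and $s$ are deleted by slips while still fuel. Then
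\[
e+f+s\le\ell .
\]
There are $e$ enlistment steps and at most $e+s$ slips. Call all other steps \emph{ordinary}.

Up to the end of the toll, the number of ordinary steps is at most twice the number of burns, plus two. If the toll is completed, let $k$ be the size of the pool at that time. By (L3), the toll has burnt at least $k^5$ tokens, so
\[
k\le\ell^{1/5}.
\]

Cut the rest of the run at the end of each round. Each resulting \emph{segment} has only $O(1)$ ordinary steps outside its round. Indeed, between rounds the run leaves some of the four outer loops and enters them again. If it leaves a loop immediately after entering it, the whole pool is deleted and the run ends within $O(1)$ steps. By (L1), a segment that begins with at most $p$ pool tokens has $O(p^3+1)$ ordinary steps.

Since $a_j\to\infty$, equation \eqref{eq:round} gives a number $p_0$, independent of $\ell$, with the following property. In every lossless segment with a complete round and at least $p_0$ pool tokens, the number of ordinary steps is at most $\gamma$ times the number of burns. The other segments are of two kinds.
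\begin{itemize}
\item At most $k+1$ segments lose a pool token or lack a complete round. Together they have $O(k^4+1)=O(\ell^{4/5}+1)$ ordinary steps.
\item By (L1), at most $O(p_0^4)$ segments begin with fewer than $p_0$ pool tokens. Together they have $O(p_0^7)$ ordinary steps.
\end{itemize}
The length of the run is therefore at most
\[
2e+s+\gamma f+O(\ell^{4/5})+O(p_0^7)\ \le\ \gamma\ell+o(\ell).
\]
Letting $\gamma$ decrease to $\limsup\gamma_j$ proves the lemma.
\end{proof}

Now let $0\le r_j\le K$, and put
\[
B=3K,\qquad r_j'=\max\{r_j,1/j\},\qquad\gamma_j=\frac{B}{r_j'}-1\ \ge\ 2 .
\]
Apply Lemma~\ref{lem:slope} to $(\gamma_j)$, and then Lemma~\ref{lem:sim} with this value of $B$. Every $E(M)$ is finite. In \eqref{eq:sim}, the integer $\ell$ takes every large value and $B\ell/\log M\to1$. Hence
\[
\limsup_{M\to\infty}\frac{E(M)}{\log M}
=\frac{1+\limsup_j\gamma_j}{B}
=\limsup_{j\to\infty}\frac1{r_j'} .
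\]
Thus $C_{0e}=\liminf r_j'=\liminf r_j$. In the same way,
\[
\liminf_{M\to\infty}\frac{E(M)}{\log M}\ \ge\ \liminf_{j\to\infty}\frac1{r_j'} ,
\]
so the limit in \eqref{eq:cap} exists when $(r_j)$ converges. \qed

\section{Examples}\label{sec:ex}

Example~\ref{ex:add} shows the effect of knowing the initial state. Examples~\ref{ex:num} and~\ref{ex:gap} apply Theorem~\ref{thm:val}, and Example~\ref{ex:worst} changes the convention for the initial state.

\begin{ex}\label{ex:add}
Let $q=2$, and let the noise be arbitrary at every second use and zero in between. The machine has edges $0\to1$, $1\to0$ and $2\to0$ with label $0$, and an edge $0\to2$ with label $1$. Here
\[
\mathcal D=\{(0,1),(0,2),(1,0),(2,0)\}.
\]
If the initial state is unknown, two messages can start in a pair of $\mathcal D$, and not even one bit can be sent. If it is known, Theorem~\ref{thm:add} gives a positive rate. Indeed, every second use is then known to be noiseless. The states $\w{left}$ and $\w{right}$ in Section~\ref{sec:sim} work on the same principle.
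\end{ex}

\begin{ex}\label{ex:num}
Let $\mathcal H\subseteq\{1,2,\dots\}$ index the Turing machines that halt on empty input, and put $\omega=\sum_{i\in\mathcal H}4^{-i}$. Running the first $j$ machines for $j$ steps gives a computable sequence converging to $\omega$. So there is one fixed channel for which
\[
\lim_{M\to\infty}\frac{\log M}{E(M)}=\omega .
\]
The base-four digits of its capacity per unit energy solve the halting problem. Another channel has $C_{0e}=1-\omega$. For that channel, no algorithm can list achievable rates that approach the capacity.
\end{ex}

\begin{ex}\label{ex:gap}
Fix $K\ge1$. Given a Turing machine, put $r_j=0$ if it prints a symbol at step $j$, and $r_j=K$ otherwise. The resulting channel has $C_{0e}=K$ if the machine prints finitely often, and $C_{0e}=0$ otherwise. Printing finitely often is a $\Sigma^0_2$-complete property. Hence no algorithm, even with an oracle for the halting problem, can distinguish zero from $K$ bits per unit energy.
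\end{ex}

\begin{ex}\label{ex:worst}
Suppose that, as in \cite{zhao}, the initial state is revealed to both terminals and performance is measured from the worst initial state. Later states are not revealed. Our constructions carry over if we allow a third input letter $2$, of energy one, and give up unifilarity and strong connectivity.

Given a channel as above, take new states $*$, $(s,\beta)$ and $e_\beta$, where $s\in\mathcal S$ and $\beta\in\{0,1\}$. The outputs are triples $(y,u_0,u_1)$ with $y\in\mathcal Y$ and $u_0,u_1\in\{0,1,2\}$.
\begin{itemize}
\item From $*$, any output is possible, and the next state is $(s_0,\beta)$ with either value of $\beta$.
\item In $(s,\beta)$, inputs $0$ and $1$ act on $s$ and $y$ as before, with $\beta$ unchanged and $u_0,u_1$ arbitrary. Input $2$ allows any output and leads to $e_\beta$.
\item The state $e_\beta$ is absorbing, and its only constraint is $u_\beta=x$.
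\end{itemize}
From a known state other than $*$, energy two suffices for any number of messages. From $*$, no message can send its first $2$ after the first use while another message is alive. Otherwise, taking $\beta=0$ for one and $\beta=1$ for the other would keep both alive forever. The least energy from $*$ is therefore $E(M)$, and the least energy from the worst initial state lies between $E(M)$ and $E(M)+2$. So the undecidability in Theorem~\ref{thm:und} persists, and every value in Theorem~\ref{thm:val} is still attained.
\end{ex}

\section{Conclusion}\label{sec:con}

When a finite-state channel starts in a known state and its later states depend on the input, the decoder's list of candidate messages can serve as the memory of a universal computer. As a result, it is undecidable whether messages of all lengths can be sent with feedback and zero error. The capacities per unit energy are exactly the nonnegative lower limits of computable sequences of rationals. Additive noise escapes the first conclusion, because there it is enough to examine two messages at a time.

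These results do not determine the zero-error feedback capacity per channel use, and they do not apply when one code must serve every initial state. We also leave open whether they hold for indecomposable channels, and how few states they require.

\end{document}
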